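\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}

\begin{document}

\title{A correction and a short proof of false discovery rate control for the knockoff assisted Bonferroni-BH method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bonferroni-BH method of \citet{ST} for variable selection in Gaussian linear regression is revisited. Its main theorem asserts that the false discovery rate is at most $\pi_0\alpha$ when the noise variance is unknown, $\pi_0$ being the proportion of null coefficients. This assertion is false: it fails for every design and every level, because the two stages of the method share one variance estimate. A corrected theorem is proved from first principles, by one conditioning and one set inclusion. It gives the full finite-sample bound $\pi_0\alpha$ with unknown variance once the screening statistic is rescaled or the screening level is recalibrated. For the unmodified method it gives equality when the variance is known, and an explicit bound when it is estimated.
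\end{abstract}

\section{Introduction}

A list of variables selected from a regression is easier to interpret when it comes with a bound on the expected share of spurious entries. We study such bounds in the model
\begin{equation}\label{model}
Y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N_n(0,\tau^2I_n),
\end{equation}
where $X\in\mathbb R^{n\times d}$ is fixed and $\Sigma=X'X$ is invertible. Variable $j$ is selected when $H_j:\beta_j=0$ is rejected. Write $I_0=\{j:\beta_j=0\}$, $d_0=|I_0|$ and $\pi_0=d_0/d$. A method making $R$ rejections has false discovery rate
\begin{equation}\label{fdr}
\FDR=\sum_{j\in I_0}\E\left\{\frac{\one(H_j\text{ is rejected})}{\max(R,1)}\right\}.
\end{equation}

Applied at level $\gamma$ to numbers $p_1,\dots,p_d$, the BH method of \citet{BH} computes
\begin{equation}\label{bh}
R=\max\bigl\{k\in\{0,\dots,d\}:\#\{i:p_i\le\gamma k/d\}\ge k\bigr\}
\end{equation}
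and rejects $H_j$ when $p_j\le\gamma R/d$. By maximality there are exactly $R$ rejections, and $R$ is plainly nonincreasing in each $p_i$. \citet{BY} and \citet{S02} established FDR control under positive dependence conditions, which two-sided least squares $t$-tests need not satisfy.

For $n\ge2d$, \citet{BC} constructed a knockoff matrix $\tilde X$ with
\begin{equation}\label{ko}
\tilde X'\tilde X=\Sigma,\qquad \tilde X'X=\Sigma-D,
\end{equation}
where $D$ is diagonal; we assume throughout that $D$ and $2\Sigma-D$ are positive definite. \citet{ST} noticed that $\tilde X$ supplies two independent estimators of $\beta$, the second with independent coordinates. Their Bonferroni-BH method screens with the first and runs BH with the second, each at level $\sqrt\alpha$. Their Theorem~1 states that $\FDR\le\pi_0\alpha$ under \eqref{model} with $\tau$ unknown.

The closest later work is that of \citet{BRa}, who identify this method as a case of the e-value weighted BH method of \citet{IWR}. For known $\tau$ this gives the shortest argument we know of: condition on the screening stage and quote the FDR bound for weighted BH. That argument needs independent stages. When $\tau$ is estimated, an underestimate makes both $p$-values of a hypothesis small at once.

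This dependence makes Theorem~1 of \citet{ST} false, so it cannot be proved as stated. Section~\ref{example} gives an example with three observations in which $\alpha=1/4$ and $\FDR=1/3$. We prove instead one inequality that covers the method with known variance, the method with estimated variance, and a small modification for which the claimed conclusion holds in full. The proof uses no previous FDR theorem, no positive regression dependence or total positivity, and no summation over the values of $R$.

\section{Methods and results}

\subsection{Case I: $n>2d$}

The two estimators of \citet{ST} are
\[
\hat\beta_1=(2\Sigma-D)^{-1}(X+\tilde X)'Y,\qquad \hat\beta_2=D^{-1}(X-\tilde X)'Y .
\]
Let $\nu=n-2d$, let $\nu\hat\tau^2$ be the residual sum of squares of $Y$ on $(X,\tilde X)$, and put
\[
U=\frac{[\mathrm{diag}\{(2\Sigma-D)^{-1}\}]^{-1/2}\hat\beta_1}{\tau\sqrt2},\qquad
Z=\frac{D^{1/2}\hat\beta_2}{\tau\sqrt2},\qquad W=\frac{\nu\hat\tau^2}{\tau^2}.
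\]
By \eqref{ko}, both estimators are unbiased, and $X+\tilde X$ and $X-\tilde X$ have orthogonal column spaces and Gram matrices $2(2\Sigma-D)$ and $2D$. Hence the vector $U$ and the variables $Z_1,\dots,Z_d,W$ are mutually independent, $W\sim\chi^2_\nu$, and $U_j$ and $Z_j$ are normal with variance one and means that are positive multiples of $\beta_j$. The observable $t$-statistics are $T_{1j}=U_j\sqrt{\nu/W}$ and $T_{2j}=Z_j\sqrt{\nu/W}$.

Let $G_m(x)=\PP(t_m^2>x)$ and $G_\infty(x)=\PP(\chi_1^2>x)$. We consider three versions of the screening $p$-value $P_j$ and the testing $p$-value $Q_j$:
\[
\begin{array}{lll}
\text{known variance:}& P_j=G_\infty(U_j^2),& Q_j=G_\infty(Z_j^2);\\[6pt]
\text{shared variance:}& P_j=G_\nu(\nu U_j^2/W),& Q_j=G_\nu(\nu Z_j^2/W);\\[6pt]
\text{pooled variance:}& P_j=G_{\nu+1}\{(\nu+1)U_j^2/(W+Z_j^2)\},& Q_j=G_\nu(\nu Z_j^2/W).
\end{array}
\]
The first two are due to \citet{ST}, whose Theorem~1 concerns the shared version. The third is our modification. It does not require $\tau$, since its screening statistic equals $(\nu+1)T_{1j}^2/(\nu+T_{2j}^2)$.

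Fix $\lambda,\gamma\in(0,1)$. The standard choice for a target level $\alpha$ is $\lambda=\gamma=\sqrt\alpha$.

\medskip
\noindent{\it Method 1.} Bonferroni-BH \citep{ST}.
\begin{description}
\item[\normalfont Step 1.] Put $p_j=Q_j$ if $P_j\le\lambda$, and $p_j=1$ otherwise.
\item[\normalfont Step 2.] Apply \eqref{bh} to $p_1,\dots,p_d$ at level $\gamma$.
\end{description}

In the shared version, a null $p$-value is at most $u$ with probability $g_u(W)=G_\infty\{WG_\nu^{-1}(u)/\nu\}$ given $W$. The null pair $(P_j,Q_j)$ therefore has distribution function
\begin{equation}\label{C}
C_\nu(u,v)=\E\{g_u(W)g_v(W)\}.
\end{equation}

\begin{theorem}\label{main}
Under \eqref{model}, each of the three versions of Method 1 satisfies
\begin{equation}\label{key}
\FDR\le\sum_{j\in I_0}\PP(P_j\le\lambda,\ Q_j\le\gamma/d),
\end{equation}
with equality in the known version. In particular:
\begin{itemize}
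\item[\rm(a)] with known variance, $\FDR=\pi_0\lambda\gamma$;
\item[\rm(b)] with pooled variance, $\FDR\le\pi_0\lambda\gamma$;
\item[\rm(c)] with shared variance, $\FDR\le d_0\,C_\nu(\lambda,\gamma/d)$.
\end{itemize}
\end{theorem}

At $\lambda=\gamma=\sqrt\alpha$, part (b) is the bound $\pi_0\alpha$ for all $n>2d$, all designs and all unknown $\beta$ and $\tau$. The next result shows that part (c) cannot be improved to that bound.

\begin{theorem}\label{false}
Consider the shared version of Method 1 with $\lambda=\gamma=\sqrt\alpha$, for any $n>2d$, $X$, $\tilde X$, $\tau$ and $\alpha\in(0,1)$.
\begin{itemize}
\item[\rm(a)] There is a $\beta$ for which $\FDR>\pi_0\alpha$.
\item[\rm(b)] If $\beta=0$, then $\kappa_\nu\sqrt\alpha/d\le\FDR\le\sqrt\alpha$, where $\kappa_\nu>0$ depends only on $\nu$. Thus $\FDR/\alpha\to\infty$ as $\alpha\to0$.
\end{itemize}
\end{theorem}

The excess does vanish as $\nu\to\infty$, uniformly in $d$, the design and the parameters.

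\begin{theorem}\label{approx}
For every $\delta\in(0,1)$, the shared version of Method 1 satisfies
\[
\FDR\le\pi_0\gamma(\lambda+\delta)+e^{-\nu\delta^2}.
\]
\end{theorem}

The proof of Theorem~\ref{main} also handles the adaptive method, which uses the estimate of $\pi_0$ of \citet{STS}.

\medskip
\noindent{\it Method 2.} Adaptive Bonferroni-BH \citep{ST}.
\begin{description}
\item[\normalfont Step 1.] For a fixed $\eta\in(0,1)$, compute $\hat\pi_0=(1+\#\{i:Q_i>\eta\})/\{d(1-\eta)\}$.
\item[\normalfont Step 2.] Run Method 1 with $\hat\pi_0Q_j$ in place of $Q_j$.
\end{description}

\begin{theorem}\label{adaptive}
With known variance, Method 2 has $\FDR\le\lambda\gamma$. With shared variance and fixed $d,\lambda,\gamma,\eta$, it has $\FDR\le\lambda\gamma+o(1)$ as $n\to\infty$, uniformly in $X$, $\tilde X$, $\beta$ and $\tau$.
\end{theorem}

This is a precise form of Theorem~2 of \citet{ST}, which needs no correction. All four proofs are in the Supplementary Material below.

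\medskip
\noindent{\it Remark} 1. (i) One can also keep the original statistics and change a single constant. The function $\lambda\mapsto d\,C_\nu(\lambda,\sqrt\alpha/d)$ increases strictly and continuously from $0$ to $\sqrt\alpha$, so it equals $\alpha$ at a unique $\lambda^*$, which depends only on $(\nu,d,\alpha)$. By Theorem~\ref{main}(c), the shared version with $\lambda=\lambda^*$ and $\gamma=\sqrt\alpha$ has $\FDR\le\pi_0\alpha$.

(ii) Two ingredients of the proof of Theorem~\ref{main} are borrowed. The conditioning statistic is the one that \citet{FL} use for $t$-tests, enlarged by $U$. Treating $R$ as a nonincreasing function of one uniform variable follows \citet[Lemma 3.2]{BRo}. The step added here is the inclusion $A\subseteq rB$, which retains the screening event even when it depends on that variable.

(iii) Bounds of the form \eqref{key}, involving only the smallest critical value, appear for other step-up methods in \citet{S02,S23}. There they come from a telescoping sum and dependence inequalities. The independence of a $t$-statistic and its total sum of squares, on which our pooled version rests, was used to weight hypotheses by \citet{WKF}.

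(iv) The simplification is chiefly for estimated variance, which our proof handles with the same argument as known variance. For known variance alone, the weighted BH argument is already short, and we claim only to make it self-contained.

(v) Our statements about \citet{ST} refer to Theorems~1 and~2 in the main text of the arXiv version. The finite-sample assertion in Theorem~3.1 of \citet{BRa} is also contradicted by Theorem~\ref{false}, to the extent that it includes the shared version of Method 1. We have not examined the supplement of the first paper or the appendix of the second, and we do not identify a faulty line in either.

\subsection{Case II: $d<n\le2d$}

Here $\hat\tau$ is undefined. If $\tau$ is known, follow \citet{BC} and \citet{ST} by appending $2d-n$ zero rows to $X$ and as many independent $\mathcal N(0,\tau^2)$ entries to $Y$. The enlarged data satisfy \eqref{model} with $2d$ observations. Our known variance proofs do not involve $W$, so Theorem~\ref{main}(a) and the first assertion of Theorem~\ref{adaptive} remain valid. We make no claim for unknown $\tau$ in this range.

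\section{An example}\label{example}

Take $n=3$, $d=1$, $X=(1,0,0)'$, $\tilde X=(0,1,0)'$ and $\beta=0$. Then $\Sigma=D=1$, $\nu=1$, $\hat\tau=|Y_3|$, and
\[
T_{11}=\frac{Y_1+Y_2}{\sqrt2\,|Y_3|},\qquad T_{21}=\frac{Y_1-Y_2}{\sqrt2\,|Y_3|}.
\]
Let $\alpha=1/4$, so that $\lambda=\gamma=1/2$. The median of $|t_1|$ is $1$. Hence the shared version of Method 1 rejects exactly when $|Y_3|$ is the smallest of
\[
|Y_1+Y_2|/\sqrt2,\qquad |Y_1-Y_2|/\sqrt2,\qquad |Y_3|.
\]
These three variables are independent with a common continuous distribution, and so
\[
\FDR=\tfrac13>\tfrac14=\pi_0\alpha .
\]
On the same data the pooled version has independent uniform $P_1$ and $Q_1$, and its FDR is exactly $1/4$.

\section{Concluding Remarks}

Inequality \eqref{key} reduces FDR control for Bonferroni-BH to the joint distribution of the two $p$-values of a single null hypothesis. Independence of that pair gives the bound $\pi_0\alpha$. A shared variance estimate destroys the independence, and adding $Z_j^2$ to the residual sum of squares in the $j$th screening test restores it.

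We have not studied power. Pooling shrinks the screening statistic appreciably when $T_{2j}^2$ is comparable to $\nu$, and the recalibration in Remark~1(i) may then be preferable. The bound in Theorem~\ref{main}(c) is attained when $d=1$; we do not know the exact worst-case FDR of the shared version for larger $d$.

\section*{Supplementary Material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\subsection*{S1\quad Proof of Theorem \ref{main}}

Fix $j\in I_0$ and condition on
\[
\mathcal F_j=\bigl(U,\ (Z_i)_{i\ne j},\ W+Z_j^2\bigr),
\]
omitting the last entry in the known version. Then $Q_j$ is still uniform on $(0,1)$. This is immediate in the known version. In the other two, $W+Z_j^2$ is the squared length of a standard normal vector in $\mathbb R^{\nu+1}$, while $Q_j$ depends only on its direction.

Given $\mathcal F_j$, all $2d$ $p$-values are nondecreasing functions of $q=Q_j$. Indeed, apart from $Q_j$ itself, each is either fixed or increases with
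\[
W=\frac{W+Z_j^2}{1+G_\nu^{-1}(q)/\nu},
\]
which increases with $q$. Hence $R=R(q)$ is nonincreasing. Define subsets of $(0,1)$ by
\[
A=\{q:P_j(q)\le\lambda,\ q\le\gamma R(q)/d\},\qquad
B=\{q:P_j(q)\le\lambda,\ q\le\gamma/d\},
\]
so that $H_j$ is rejected exactly on $A$.

If $A$ is nonempty, let $q_0\in A$ minimize $R$ over $A$, and put $r=R(q_0)\ge1$. For $q\in A$, the point $q_1=\max(q,q_0)$ lies in $A$, so
\[
q\le q_1\le\gamma R(q_1)/d\le\gamma r/d .
\]
Also $P_j(q/r)\le P_j(q)\le\lambda$. Thus $q/r\in B$, that is, $A\subseteq rB$. With $|\cdot|$ denoting length,
\begin{equation}\label{cond}
\E\left\{\frac{\one(H_j\text{ is rejected})}{\max(R,1)}\;\middle|\;\mathcal F_j\right\}
=\int_A\frac{dq}{R(q)}\le\frac{|A|}{r}\le|B| .
\end{equation}
The bound $|B|$ is trivial if $A$ is empty. Since $\E|B|=\PP(P_j\le\lambda,Q_j\le\gamma/d)$, summing over $I_0$ proves \eqref{key}.

In the known and pooled versions, $P_j$ is uniform and is a function of $\mathcal F_j$, so $\E|B|=\lambda\gamma/d$. In the shared version, $\E|B|=C_\nu(\lambda,\gamma/d)$ by \eqref{C}.

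It remains to check equality in the known version, where only $Q_j$ varies. If $P_j>\lambda$, both $A$ and $B$ are empty. Otherwise let $k$ be the value of \eqref{bh} with $p_j$ replaced by $0$. Then $R(q)\le k$, with equality for $q\le\gamma k/d$ because the count at that threshold is unchanged. So $A=(0,\gamma k/d]$, and the integral in \eqref{cond} is $\gamma/d=|B|$. \qed

\subsection*{S2\quad Proof of Theorem \ref{false}}

(a) The variable $g_{\sqrt\alpha}(W)$ has mean $\sqrt\alpha$ and is not constant, so
\[
C_\nu(\sqrt\alpha,\sqrt\alpha)=\alpha+\mathrm{var}\{g_{\sqrt\alpha}(W)\}>\alpha .
\]
For $d=1$ this is the FDR at $\beta=0$. For $d>1$, take $\beta=(0,b,\dots,b)'$ and let $b\to\infty$. With probability tending to one, $P_i,Q_i\le\sqrt\alpha/d$ for all $i\ge2$. On that event $H_1$ is rejected exactly when $P_1,Q_1\le\sqrt\alpha$, and then $R=d$. Therefore $\FDR\to C_\nu(\sqrt\alpha,\sqrt\alpha)/d>\alpha/d=\pi_0\alpha$.

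(b) The upper bound follows from Theorem~\ref{main}(c) and $C_\nu(u,v)\le v$. For the lower bound, put $S=\sqrt{W/\nu}$, $F(s)=\PP(S\le s)$ and $c=\{G_\nu^{-1}(\sqrt\alpha/d)\}^{1/2}$. Since $\beta=0$,
\[
\FDR=\PP(R\ge1)\ge\PP(|U_1|\ge cS,\ |Z_1|\ge cS)\ge G_\infty(1)^2F(1/c).
\]
The density of $S$ is proportional to $s^{\nu-1}e^{-\nu s^2/2}$, so a change of variable gives $F(as)\le a^\nu F(s)$ for $a\ge1$. Consequently
\[
\sqrt\alpha/d=\E F(|Z_1|/c)\le\E\{\max(1,|Z_1|)^\nu\}\,F(1/c).
\]
The claim follows with $\kappa_\nu=G_\infty(1)^2/\E\{\max(1,|Z_1|)^\nu\}$. \qed

\subsection*{S3\quad Proof of Theorem \ref{approx}}

Put $S=\sqrt{W/\nu}$, $s=1-\delta$, $c=\{G_\nu^{-1}(\lambda)\}^{1/2}$ and $h(x)=1-G_\infty(x^2)$. When $S\ge s$, rejection of $H_j$ requires $|U_j|\ge sc$, an event determined by $\mathcal F_j$. When $S<s$, bound the proportion of false discoveries by one. As $|B|\le\gamma/d$, inequality \eqref{cond} gives
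\[
\FDR\le\pi_0\gamma\{1-h(sc)\}+\PP(S<s).
\]
The function $h$ is increasing and concave on $[0,\infty)$ with $h(0)=0$, and $\E S\le1$. Thus $1-\lambda=\E h(cS)\le h(c)$, and $h(sc)\ge s\,h(c)\ge1-\lambda-\delta$. Finally, Markov's inequality for $e^{-tW}$ with $1+2t=s^{-2}$ yields
\[
\PP(S<s)\le(s^2e^{1-s^2})^{\nu/2}\le e^{-\nu\delta^2},
\]
where the last step uses $\log s\le-\delta-\delta^2/2$. \qed

\subsection*{S4\quad Proof of Theorem \ref{adaptive}}

Suppose the variance is known, fix $j\in I_0$, and condition on $\mathcal F_j$. Let $\hat\pi_{0j}\le\hat\pi_0$ be the estimate with $i=j$ left out of the count; it is a function of $(Z_i)_{i\ne j}$. The inputs to BH are nondecreasing in $q=Q_j$, so $R(q)$ is nonincreasing. Let $A$ be the set of $q$ at which $H_j$ is rejected. On $A$ we have $P_j\le\lambda$ and $q\le\gamma R(q)/(d\hat\pi_{0j})$. Choosing $r$ as in Section~S1 gives $A\subseteq(0,\gamma r/(d\hat\pi_{0j})]$, whence
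\[
\int_A\frac{dq}{R(q)}\le\one(P_j\le\lambda)\,\frac{\gamma}{d\hat\pi_{0j}} .
\]
The two factors on the right are independent. The count in $\hat\pi_{0j}$ is at least $N=\#\{i\in I_0\setminus\{j\}:Q_i>\eta\}$, which is binomial with parameters $d_0-1$ and $1-\eta$. As in \citet{BKY}, the $j$th term of \eqref{fdr} is then at most
\[
\lambda\gamma(1-\eta)\,\E\Bigl(\frac1{1+N}\Bigr)
=\lambda\gamma(1-\eta)\int_0^1\{\eta+(1-\eta)x\}^{d_0-1}dx\le\frac{\lambda\gamma}{d_0}.
\]
Summing over $I_0$ proves the first assertion.

For the second, the output of Method 2 is determined by comparing each $P_i$ and $Q_i$ with finitely many fixed levels $u\in(0,1)$. These are $\lambda$, $\eta$, and those of the numbers $k\gamma(1-\eta)/m$, for $1\le k\le d$ and $1\le m\le d+1$, that are below one. In the known version, such a comparison sets $|U_i|$ or $|Z_i|$ against $\{G_\infty^{-1}(u)\}^{1/2}$. In the shared version the threshold is $S\{G_\nu^{-1}(u)\}^{1/2}$, where $S=\sqrt{W/\nu}$. The variables $|U_i|$ and $|Z_i|$ are independent of $S$ and have densities bounded by one. Hence a given comparison differs between the versions with probability at most
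\[
\E\bigl|S\{G_\nu^{-1}(u)\}^{1/2}-\{G_\infty^{-1}(u)\}^{1/2}\bigr|,
\]
which depends only on $(\nu,u)$ and tends to zero as $\nu\to\infty$. By a union bound, the two rejection sets agree with probability $1-o(1)$, uniformly in the design and the parameters. Their FDRs therefore differ by $o(1)$. \qed

\end{document}
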